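# Near-Optimal Online Matching Is Stable Only on Decomposable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) have been proposed as a way to imitate the optimal online algorithm for Bayesian bipartite matching, on the grounds that geometric markets can be cut into small pieces. We prove a converse that applies to every sparse graph. The *sensitivity* of a policy is the expected number of nodes whose matched status changes when one arrival is resampled. The optimum in hindsight has sensitivity at most 2. In contrast, the worst-case sensitivity needed to approach the *online* optimum equals the size of the pieces into which the graph can be cut, up to polylogarithmic losses in size and accuracy. In particular, every large bounded-degree bipartite expander contains an unweighted instance on which, under any near-optimal policy, one arrival changes the status of a constant fraction of the market on average. These bounds are unconditional and allow unlimited preprocessing. We also show that value-to-go can be approximated within a constant radius on a sparse graph family if and only if the family is hyperfinite.

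## 1 Introduction

Ridesharing, crowdsourcing and advertising platforms assign requests to resources as the requests appear. They often do so with rules that consult only a small part of the market, such as the drivers near a rider. Under such a rule, a request in one place has little effect on who is served elsewhere. This paper asks when that stability is compatible with near-optimal performance.

We work in the *Online Bayesian Bipartite Matching (OBBM)* model. A weighted bipartite graph is known in advance. Its online nodes are considered in a fixed order, and each shows up independently with a known probability. A node that shows up must be matched at once to a free offline neighbor or discarded.

The benchmark is the optimal online algorithm $\mathrm{OPT}_{on}$, which always takes the action of largest *value-to-go (VTG)*. Hayderi, Saberi, Vitercik and Wikum (2024) train a GNN to predict VTG. To justify this, they show that sparse random geometric graphs split into small components after a small deletion, and they deduce that VTG is approximately local there. They close by asking which other families are local and decomposable. Their GNN also does well on Erdős–Rényi graphs, and offline matching is local on *all* bounded-degree graphs (Nguyen and Onak, 2008). One might therefore suspect that decomposability is only a convenience of the proof.

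### 1.1 Our contributions

We show that decomposability is necessary, both for GNNs and for stable policies of any kind.

**Key challenges.** A policy may be tailored to its instance, so it cannot be fooled by two instances that look alike locally. The obstruction has to come from the arrivals within a single instance. We also cannot design the graph. The hard instance must be found inside an arbitrary graph that fails to decompose, and it must account for a substantial share of that graph. Finally, a matching constraint carries very little information, and the given graph may have no short cycles from which to build gadgets.

**Theoretical guarantees.** Let $G$ be a bipartite graph with $N$ nodes and $O(N)$ edges. Let $K$ be the smallest component size achievable by deleting $\varepsilon N$ nodes. Solving the components separately loses at most $\varepsilon N$ and has sensitivity at most $K$. Our main result, Theorem 3.7, is the converse: $G$ contains an instance on which

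$$\text{every policy within }\delta N\text{ of }\mathrm{OPT}_{on}\text{ has sensitivity at least }\delta K-1,\qquad \delta=\Big(\frac{\varepsilon}{\log_2(2N/K)}\Big)^{O(1)}.$$

On expanders, $\delta$ is a constant and the sensitivity is $\Omega(N)$. The instance is unweighted, and its construction chooses which side of $G$ is online. The sides can be prescribed for Erdős–Rényi graphs, and for all graphs if online nodes may have random neighborhoods (Section 4).

**Consequences for GNNs.** On expanders, no GNN of constant depth is near-optimal, even with arbitrary precomputed node features (Corollary 3.9). Without such features we obtain an exact characterization (Theorem 3.10). Constant-radius VTG estimates and constant-radius near-optimal policies each exist precisely on the hyperfinite families. For sparse graphs, this answers the question of Hayderi et al.: their two properties coincide.

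### 1.2 Related work

**Online Bayesian bipartite matching.** Approximating $\mathrm{OPT}_{on}$ beyond some constant is PSPACE-hard (Papadimitriou et al., 2021), even without weights (Braverman et al., 2025). Teng and Yang (2026) prove APX-hardness for i.i.d. arrivals. These reductions test early choices with rare late arrivals, and we borrow that device. They concern computation on graphs of the reduction's choosing. Our bounds concern information on a given graph.

**Sensitivity and stable algorithms.** Varma and Yoshida (2021) introduced average sensitivity for graph algorithms, and Fleming and Yoshida (2024) proved polynomial worst-case sensitivity lower bounds for approximation. The closest result to ours is by Yoshida and Zhang (2026), who obtain linear bounds, also on average, for constraint satisfaction problems built from locally testable codes. Their instances depend on the structure of those codes. Ours live in every expander, which is what permits a characterization. Our source of instability is the overlap gap property of independent sets (Gamarnik and Sudan, 2017), which Gamarnik, Jagannath and Wein (2020) use to rule out stable algorithms. We also use the edge-by-edge interpolation of Bayati, Gamarnik and Tetali (2013).

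**Graph decomposition and ML for combinatorial optimization.** Hyperfiniteness is known to suffice for local approximation (Hassidim et al., 2009; Newman and Sohler, 2013), and Le and Weber (2026) develop this for GNNs. Our upper bounds are routine applications of these ideas, and our contribution is the converse. Our embedding is inspired by Bowen's (2019) use of sparse collections of long random walks in nonamenable graphs. Kun (2013) finds large-girth subgraphs in bounded powers of expanders. General minor-embedding theorems for expanders (Chuzhoy and Nimavat, 2019) lose a factor of $\log N$, which would erase a constant gap.

## 2 Notation and Background

We write $\alpha(H)$ for the independence number of $H$, $e(H)$ for its number of edges, and $e_H(S)$ for the number of edges inside $S$. A nonempty graph on $n$ nodes is *$(\varphi,K)$-expanding* if at least $\varphi|S|$ edges leave every set $S$ with $|S|\le K$. It is a *$\varphi$-expander* if this holds with $K=n/2$. Throughout, $\varphi\in(0,1]$ and degree bounds satisfy $\Delta\ge3$.

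### 2.1 Online Bayesian bipartite matching (OBBM)

An instance $I$ is a bipartite graph with edge weights in $[0,1]$, ordered online nodes $1,\dots,m$, and arrival probabilities. The arrival vector $\mathbf a\in\{0,1\}^m$ has independent coordinates.

A *policy* $\pi$ knows $I$, has a random seed, and decides on each arrival using only the past. Its computation is unrestricted. Its expected matching weight is $\mathrm{val}(\pi)$. The VTG of the instance is $\mathcal V(I)=\max_\pi\mathrm{val}(\pi)$, and the *regret* of $\pi$ is $\mathcal V(I)-\mathrm{val}(\pi)$.

**Definition 2.1.** Let $A(\mathbf a)$ be the set of nodes that $\pi$ eventually matches. Let $\mathbf a^t$ be $\mathbf a$ with coordinate $t$ resampled. Using the same seed in both runs, define

$$\mathrm{Inf}(\pi)=\sum_{t=1}^m\mathbb E\,|A(\mathbf a)\,\triangle\, A(\mathbf a^t)|.$$

The *sensitivity* of $\pi$ is $\mathrm{Inf}(\pi)/m$.

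For the maximum-weight matching in hindsight, with ties broken by a fixed perturbation, this quantity is at most 2. Adding a node changes that matching along one alternating path, and only the ends of the path change status.

A bipartite graph $G$ *hosts* $I$ if the graph of $I$ is a subgraph of $G$, with either side of $G$ as the online side.

**Definition 2.2.** Let $G$ have $N$ nodes.

- $K_\varepsilon(G)$ is the least $K\ge1$ such that deleting at most $\varepsilon N$ nodes leaves components of at most $K$ nodes.
- $\sigma_\varepsilon(G)$ is the supremum, over instances hosted by $G$, of the least sensitivity of a policy with regret at most $\varepsilon N$.

A family is *hyperfinite* if $K_\varepsilon$ is bounded on it for every $\varepsilon>0$.

Since $\mathcal V(I)\le N$, every $(1-\varepsilon)$-approximate policy has regret at most $\varepsilon N$. Our lower bounds therefore apply to multiplicative approximation as well.

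### 2.2 Graph neural networks

The output of a message-passing GNN at a node depends only on a ball around that node. This is the only property of GNNs that we use.

**Definition 2.3.** The *$r$-view* of a node is its radius-$r$ ball in $I$, with weights, probabilities, arrival indices and independent random node labels.

- A *radius-$r$ estimator* sums a bounded function of the $r$-view over all nodes.
- A *radius-$r$ policy* decides at $t$ from the $r$-view of $t$, together with the arrivals and decisions so far of the online nodes in that view.

Hayderi et al. allow any polynomial-time function of the collection of views. Such a function can reassemble the instance from the arrival indices, so we use a sum readout instead.

## 3 Theoretical Guarantees

Section 3.1 finds a sparse random graph inside any expanding graph, in a form that a matching instance can use. Section 3.2 derives the sensitivity bounds, and Section 3.3 turns to GNNs. Complete proofs of all sketched results are in Appendix A.

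### 3.1 Random graphs inside expanders

**Circuits.** A tree whose online nodes all have degree 2 has exactly one spare offline node, and the spare can be placed anywhere. Such a tree acts as a single resource spread over the graph.

**Definition 3.1.** A *circuit* for a simple graph $H$ is a bipartite graph of maximum degree at most 3, made of the following disjoint parts.

1. For each $a\in V(H)$, a tree $T_a$ in which every online node has degree 2. These online nodes are *wires*.
2. For each $a\in V(H)$, a path $s_a\,u_a\,y_a\,u'_a\,z_a$ with $s_a,y_a,z_a$ online. The *switch* $s_a$ is also adjacent to one offline node of $T_a$. We call $z_a$ a *signal*.
3. For each edge $e=ab$, an online node $y_e$ adjacent to one offline node of $T_a$ and one of $T_b$.

**Random graphs.** The graph $H$ will be close to a sample from the following model.

**Definition 3.2.** A *kernel* is a symmetric, positive semidefinite, stochastic $h\times h$ matrix $M$. Put $Q(S)=\mathbf 1_S^\top M\mathbf 1_S$, so that $Q(S)\ge|S|^2/h$. The kernel is *$\eta$-flat* if $Q(S)\le|S|^2/h+\eta h$ for all $S$. The multigraph $\mathbb H(M,D)$ on $[h]$ has $\mathrm{Poisson}(Dh/2)$ independent edges, each with endpoints $(a,b)$ with probability $M_{ab}/h$.

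**Theorem 3.3.** *For every $D\ge1$ and $\eta\in(0,1)$ there is a $k$ such that the following holds for every integer $C\ge C_0(D,\eta)$. Let $G$ be a bipartite graph with $n$ nodes and maximum degree at most $\Delta$. Put $L=\lceil\Delta/\varphi\rceil^{4C}$ and $h=\lceil n/L^3\rceil$. Suppose that either*

*(a) $G$ is a $\varphi$-expander, $n\ge L^{10}$ and $g=2$, or*

*(b) $g\ge2$ and $G$ is $(\varphi,\Delta^{6gL})$-expanding.*

*Then there are a kernel $M$, a choice of online side, and a coupling of $H^*\sim\mathbb H(M,D)$ with a spanning subgraph $H$, such that:*

1. *$H$ is simple, with girth greater than $g$ and maximum degree at most $k$.*
2. *$G$ contains a circuit for $H$.*
3. *$\mathbb E[e(H^*)-e(H)]\le\eta h$.*

*In case (a), $M$ is $\eta$-flat.*

*Proof sketch.* We pack many small trees into $G$, all branching on the same side, and keep a sparse random sample of them. We join their leaves by pairs of length-$L$ random walks with a common endpoint. The sample has density about $L^{-3}$, so different pairs rarely collide. The walks spread exponentially fast, so short cycles are rare. ∎

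### 3.2 Sensitivity of near-optimal policies

**From matchings to independent sets.** Fix a circuit for a graph $H$ with $h$ nodes and maximum degree at most $k$. For $F\subseteq E(H)$, write $H_F=(V(H),F)$. Given $p\in(0,1]$, the instance $I(F)$ has unit weights, and its online nodes come in four phases:

1. the signals, each with probability $1/2$;
2. the switches, with probability 1;
3. each $y_a$ with probability $p/2$, and each $y_e$ with probability $p$ if $e\in F$ and 0 otherwise;
4. the wires, with probability 1.

The order within a phase is arbitrary. Let $U=\{a:z_a\text{ arrives}\}$. After phase 2, a policy has determined the set

$$S=\{a: z_a\text{ is matched and }s_a\text{ is not matched to }u_a\}\subseteq U.$$

**Lemma 3.4.** *Let $B$ be the expected number of arrivals minus $ph/4$. Every policy on $I(F)$ satisfies*

$$\mathrm{val}(\pi)\le B+\tfrac p2\,\mathbb E\big[|S|-2e_{H_F}(S)\big]\le B+\tfrac p2\,\mathbb E\,\alpha(H_F[U]).$$

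*Moreover, $\mathcal V(I(F))\ge B+\frac p2\big(\mathbb E\,\alpha(H_F[U])-hk^2p\big)$.*

*Proof sketch.* Placing $a$ in $S$ protects $y_a$ but spends the spare node of $T_a$. An arrival $y_{ab}$ then costs one match if both $a$ and $b$ lie in $S$. ∎

**Clusters of independent sets.** A near-optimal policy must therefore find an almost maximum independent set in a random half of $H$. Such sets form well-separated clusters.

**Lemma 3.5.** *Fix a sufficiently large constant $D$. Put $\beta=(\ln D)/D$, $\eta=10^{-6}\beta/D$ and $\Phi=\beta h$. With probability tending to 1 as $h\to\infty$, uniformly over kernels $M$, the graph $H^*\sim\mathbb H(M,D)$ satisfies*

*(i) $\alpha(H^*)\le2.02\Phi$.*

*If $M$ is $\eta$-flat, then with probability tending to 1 it also satisfies:*

*(ii) any two independent sets of size at least $1.98\Phi$ share fewer than $0.1\Phi$ or more than $1.9\Phi$ nodes;*

*(iii) $\Pr_U[\alpha(H^*[U])\ge1.99\Phi]\ge1-\beta/8$ for a uniformly random $U\subseteq[h]$.*

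*Proof sketch.* Parts (i) and (ii) are first-moment bounds. For (iii), we replace the edges one at a time by uniform edges and apply Frieze's theorem. ∎

From now on, $D$, $\beta$ and $\eta$ denote these absolute constants, except in the proof of Theorem 3.3.

**Theorem 3.6.** *There is an absolute constant $C_1$ such that the following holds with $c=(\varphi/\Delta)^{C_1}$. Every bipartite $\varphi$-expander with $n\ge1/c$ nodes and maximum degree at most $\Delta$ hosts an instance $I(F)$ on which every policy with regret at most $cn$ has $\mathrm{Inf}(\pi)\ge cn^2$. In particular, its sensitivity is at least $cn$. This holds for every order within the phases.*

*Proof sketch.* The policy maps most sets $U$ to a cluster. Each cluster is compatible with only an exponentially small fraction of the sets $U$. By isoperimetry, a constant fraction of the edges of the cube $\{0,1\}^h$ join different clusters. Crossing such an edge changes $\Omega(h)$ decisions. ∎

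Decomposing an arbitrary graph into expanders gives the main theorem.

**Theorem 3.7.** *There is an absolute constant $C_2$ with the following property. Let $G$ be a bipartite graph with $N$ nodes and at most $dN$ edges, where $d\ge1$. For $\varepsilon\in(0,1/2]$, put*

$$K=K_\varepsilon(G),\qquad\delta=\Big(\frac{\varepsilon}{d\log_2(2N/K)}\Big)^{C_2}.$$

*Then*

$$\sigma_\varepsilon(G)\le K\qquad\text{and}\qquad\sigma_\delta(G)\ge\delta K-1.$$

*Proof sketch.* For the upper bound, run $\mathrm{OPT}_{on}$ on each component. For the lower bound, split along sparse cuts. By minimality of $K$, more than $\varepsilon N/2$ nodes end up in expanders of size at least $K$, and Theorem 3.6 applies to each. ∎

At the linear scale the logarithm is bounded. Hence a sequence of graphs with $O(N)$ edges has $\sigma_\varepsilon=o(N)$ for every $\varepsilon$ if and only if it has $K_\varepsilon=o(N)$ for every $\varepsilon$.

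### 3.3 Local approximation of value-to-go

A radius-$r$ policy sees earlier decisions, so information can travel farther than $r$. The arrival order can limit this.

**Lemma 3.8.** *For each circuit and each $r$, the phases can be ordered so that every decision of a radius-$r$ policy depends only on the instance data, labels and arrivals within distance $r'=r2^{r+4}$.*

*Proof.* A radius-$r$ ball has fewer than $2^{r+2}$ nodes. Color the circuit with $2^{r+2}$ colors so that nodes within distance $r$ differ, and sort each phase by color. This gives $2^{r+4}$ consecutive classes. A node sees decisions from earlier classes only. By induction, a decision in the $j$th class depends only on data within distance $jr$. ∎

**Corollary 3.9.** *Fix $\Delta$ and $\varphi$. For large $n$, the instance in Theorem 3.6 can be chosen so that no policy with regret at most $cn$*

1. *computes each decision by adaptively reading fewer than $cn/3$ arrivals, or*
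2. *has radius at most $\frac12\log_2\log_2n$, even if the node labels are arbitrary functions of the whole instance and the seed.*

*Proof.* Suppose each decision reads at most $b$ arrivals. It can change only if one of those is resampled, and a changed decision affects the status of at most three nodes. So $\mathrm{Inf}(\pi)\le3nb$, which proves (1). For (2), Lemma 3.8 gives $b\le2^{r'+2}=o(n)$. ∎

When the labels carry no global advice, large girth gives a characterization with no logarithmic loss.

**Theorem 3.10.** *Fix $d$, and let $\mathcal G$ be a family of bipartite graphs in which each $N$-node member has at most $dN$ edges. The following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For every $\varepsilon>0$, some constant-radius estimator approximates $\mathcal V(I)$ with expected absolute error at most $\varepsilon N$, whenever an $N$-node member of $\mathcal G$ hosts $I$.*
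3. *For every $\varepsilon>0$, some constant-radius policy has regret at most $\varepsilon N$ on all such instances.*

*Proof sketch.* A hyperfinite graph can be partitioned locally. Otherwise, Theorem 3.3(b) gives circuits of linear size for graphs $H$ of arbitrarily large girth. Let $F$ be either a random cut of $H$ or a random half of its edges. The two choices have the same local statistics, but their expected values differ by $\Omega(N)$. ∎

## 4 Markets with Prescribed Sides

**Erdős–Rényi markets.** Our bounds apply to sparse Erdős–Rényi graphs with their given sides.

**Corollary 4.1.** *There is a $\gamma>0$ with the following property. Let $G$ have $n$ offline and at least $n$ online nodes, with each edge present independently with probability at least $2/n$. With high probability, $G$ hosts an instance with these sides on which every policy with regret at most $\gamma n$ has sensitivity at least $\gamma n$.*

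*Proof.* Let each online node of degree at least 2 keep two random edges. Since $1-3e^{-2}>0.59$, with high probability this gives the subdivision of a multigraph on the offline nodes with at least $0.59n$ independent uniform edges. That multigraph can be coupled to contain $G(n,1.1/n)$ with high probability.

Krivelevich (2018, Corollary 1) shows that, for fixed $\lambda>1$, the graph $G(n,\lambda/n)$ contains with high probability a bounded-degree expander on $\Omega(n)$ nodes with constant expansion. Its subdivision is again such an expander, so Theorem 3.6 applies. The proof of Theorem 3.3 takes as offline a side containing nodes of degree at least 3. Here that must be the given offline side. ∎

**Random neighborhoods.** In the general Bayesian model, each online node independently draws its usable edges from a known distribution, and the draw is revealed on its turn. Resampling a node then means repeating its draw.

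**Proposition 4.2.** *In this model, Theorems 3.7 and 3.10 hold with the online side of each graph prescribed.*

## 5 Conclusions

We determined, up to polylogarithmic losses, how sensitive near-optimal online matching must be on any sparse graph. In the worst case, no policy is much more stable than the one that cuts the market into pieces and solves each piece. The structural assumption used to justify GNNs for this problem is therefore necessary.

The constants in our bounds are very small, and the subgraph, probabilities and order are chosen adversarially. The results do not conflict with good empirical performance under random weights. Does the same instability occur when weights and probabilities are i.i.d.? Is the logarithm in Theorem 3.7 necessary? With Bernoulli arrivals and prescribed sides, what happens when every offline node has degree 2?

## References

- N. Alon. Eigenvalues and expanders. *Combinatorica*, 1986.
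- M. Bayati, D. Gamarnik, P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 2013.
- L. Bowen. Finitary random interlacements and the Gaboriau–Lyons problem. *GAFA*, 2019.
- M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. *SODA*, 2025.
- J. Chuzhoy, R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.
- J. Dodziuk. Difference equations, isoperimetric inequality and transience of certain random walks. *Trans. AMS*, 1984.
- N. Fleming, Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
- D. Gamarnik, A. Jagannath, A. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.
- D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
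- L. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 1964.
- A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.
- A. Hayderi, A. Saberi, E. Vitercik, A. Wikum. MAGNOLIA: Matching algorithms via GNNs for online value-to-go approximation. *ICML*, 2024.
- M. Krivelevich. Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.*, 2018.
- G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982, 2013.
- T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
- I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
- H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.
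- Y. Teng, Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.
- N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
- Y. Yoshida, Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

## A Proofs

Besides standard concentration inequalities, we use three known results.

- **Cheeger's inequality** (Dodziuk, 1984; Alon, 1986). Let $\mathcal L$ be the Laplacian of a graph of maximum degree at most $\Delta$. Then $f^\top\mathcal Lf\ge\frac{\varphi^2}{2\Delta}\|f\|^2$ if the graph is a $\varphi$-expander and $f\perp\mathbf 1$. The same holds if the graph is $(\varphi,K)$-expanding and $f$ is supported on at most $K$ nodes.
- **Frieze's theorem** (1990). For every $\xi>0$ and every sufficiently large constant $\lambda$, with high probability $\alpha(G(n,\lambda/n))\ge(2-\xi)n(\ln\lambda)/\lambda$.
- **Edge isoperimetry** (Harper, 1964). At least $|Y|\log_2(2^h/|Y|)$ edges of the cube leave any nonempty $Y\subseteq\{0,1\}^h$.

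### A.1 Proof of Theorem 3.3

Put

$$k=\lceil2D^2/\eta\rceil,\qquad R=\lceil\Delta/\varphi\rceil^C=L^{1/4},\qquad\rho=1-\frac{\varphi^2}{4\Delta^2}.$$

Here $o(1)$ denotes a quantity that tends to 0 as $C\to\infty$, uniformly in $\Delta,\varphi,g$ and $G$. For large $C$ we have $\Delta^{2k+6}\le R$ and $\rho^R\le e^{-\sqrt R/4}\le L^{-10}$. In both cases $n\ge L^{10}$.

**Step 1: random walks.** Let $P=\mathrm{Id}-\mathcal L/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite. All walks below follow $P$. Cheeger's inequality gives

$$\|P^jf\|\le\rho^j\|f\|.\tag{1}$$

This holds in case (a) if $f\perp\mathbf1$. It holds in case (b) if at most $\Delta^{6gL}$ nodes lie within distance $j$ of the support of $f$. In both cases it follows that $P^R(x,y)\le1/n+\rho^R$. The largest entry of $P^j$ does not increase with $j$, so

$$P^j(x,y)\le2L^{-10}\qquad\text{for all }j\ge R.\tag{2}$$

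Define $\Gamma(x,y)=\sum_{i,j=0}^LP^{i+j}(x,y)$. This bounds the probability that an $L$-step walk from $x$ visits $y$. It also bounds the probability that independent $L$-step walks from $x$ and $y$ share a node.

The matrix $\Gamma$ is symmetric with row sums $(L+1)^2$. Call $x$ and $y$ *near* if $\Gamma(x,y)>1/L$. Each node is near itself, and is near at most $L(L+1)^2$ nodes.

**Step 2: combs.** A *comb* consists of a path, its *spine*, and $k$ further disjoint paths, its *legs*, subject to these conditions.

- The first node of each leg, its *top*, is adjacent to a spine node, its *anchor*.
- The anchors are distinct and lie on one side of $G$.
- The spine starts at the first anchor and ends six nodes after the last anchor.
- The last node of each leg, its *tip*, is near no node of the comb outside that leg.
- The comb has at most $(k+1)(R+1)$ nodes.

*Claim. If $|Z|\le n/(2(R+1))$, then $G-Z$ contains a comb.*

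An $R$-step walk from a uniform node avoids $Z$ with probability at least $1/2$. So the same is true from some fixed node $v$. By (2), the radius-$R$ ball around $v$ in $G-Z$ has at least $L^{10}/4$ nodes.

Take a breadth-first tree of this ball, and let $\Pi_x$ be its path from $v$ to $x$. Draw an arc from $x$ to every other node of the ball that is near some node of $\Pi_x$. Out-degrees are at most $(R+1)L(L+1)^2\le L^4$. By Turán's theorem, some set of at least $L^{10}/(8L^4+4)\ge\Delta^{2k+6}$ nodes spans no arc.

The paths $\Pi_x$ to these nodes form a rooted tree whose leaves are exactly these nodes. Every node has at most $\Delta$ children. Hence some root-to-leaf path contains at least $2k+6$ nodes with two or more children. Among the first $2k$ of them, choose $k$ on the same side as anchors, and take the spine along this path. From each anchor, descend through a child off the path to a leaf to obtain a leg.

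Every node outside a given leg lies on $\Pi_x$ for a leaf $x$ other than that leg's tip. It is therefore not near the tip. This proves the claim.

Applying the claim greedily gives at least $n/(2(k+1)(R+1)^2)$ disjoint combs. At least half of them have their anchors on the same side. Declare that side offline, and let $\mathcal X$ be the set of these combs. Then $q=h/|\mathcal X|$ satisfies

$$(L+1)^2q=O(kR^2/L)=o(1).$$

Choose $h$ combs from $\mathcal X$ uniformly at random and identify them with $[h]$.

**Step 3: links.** A *half-link* is an $L$-step walk from a uniformly random tip of the chosen combs. Let $\mu_a(v)$ be the probability that it starts in comb $a$ and ends at $v$, and let $\mu=\sum_a\mu_a$.

To sample a *link*, draw $v\sim\mu$ and then draw two independent half-links conditioned to end at $v$. Each of the two is marginally an unconditioned half-link. The link joins combs $(a,b)$ with probability $M_{ab}/h$, where

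$$M_{ab}=h\sum_{v:\,\mu(v)>0}\frac{\mu_a(v)\mu_b(v)}{\mu(v)}.$$

This is a Gram matrix with nonnegative entries and row sums 1, so it is a kernel. Sample $\mathrm{Poisson}(Dh/2)$ independent links. They form $H^*\sim\mathbb H(M,D)$.

**Step 4: deletions.** Obtain $H$ by deleting the links of the following four kinds. The expectations below include the choice of combs.

*Links with a walk that visits a chosen comb outside its starting leg.* For the walk's own comb, this has probability at most $(k+1)(R+1)/L$. The walk also visits at most $L+1$ other members of $\mathcal X$. Given the walk, each of these is chosen with probability at most $q$. So the expected number of these links is $o(1)h$.

*Links with a walk that shares a node with a walk of another link.* Consider two half-links that are independent given the chosen combs.

- They start at the same tip with probability $1/(hk)$.
- They start at different tips of one comb and meet with probability at most $1/(hL)$.
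- Any given ordered pair of tips in different combs of $\mathcal X$ is used with probability at most $(k|\mathcal X|)^{-2}$. Summing $\Gamma$ over such pairs gives a meeting probability of at most $(L+1)^2q/h$.

The expected number of ordered pairs of walks from different links is $D^2h^2$. So the expected number of these links is at most $(D^2/k+o(1))h$.

*Links whose common endpoint has $\mu(v)<1/(Ln)$.* Each link is of this kind with probability at most $1/L$.

*Links on a cycle of length at most $g$ that has no link of the third kind.* Loops and parallel pairs count as cycles. Let $M'$ be defined like $M$, with the sum restricted to $\mu(v)\ge1/(Ln)$. By the Poisson factorial moment formula, the expected number of links on such cycles of length $j$ is at most $D^j\operatorname{tr}(M'^j)$.

For $f\in\mathbb R^h$, let $\tilde f$ equal $f_a$ on the tips of comb $a$ and 0 elsewhere. Then $\sum_af_a\mu_a=P^L\tilde f/(hk)$ and $\|\tilde f\|^2=k\|f\|^2$. Using $n/h\le L^3$ and (2), we get

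$$M'_{ab}\le L^4\max_{x,y}P^{2L}(x,y)\le2L^{-6},\qquad f^\top M'f\le\frac{L^4}{k^2}\|P^L\tilde f\|^2.\tag{3}$$

In case (a), the row sums of $M'$ are at most 1, so both $\operatorname{tr}M'$ and $\operatorname{tr}M'^2$ are at most $2L^{-6}h$.

In case (b), fix a comb $a$. Let $f$ be supported on the combs within $g$ steps of $a$ in the support graph of $M'$. Tips of one comb are within distance $2R$, and adjacent combs have tips within distance $2L$. So the $L$-neighborhood of the support of $\tilde f$ lies in a ball of radius $5gL$, and (1) applies. By (3), $f^\top M'f\le L^{-6}\|f\|^2$. Since $M'$ is positive semidefinite, the corresponding principal submatrix has norm at most $L^{-6}$. Thus $(M'^j)_{aa}\le L^{-6j}$ for $j\le g$.

In both cases, $\sum_{j\le g}D^j\operatorname{tr}(M'^j)=o(1)h$.

Altogether, the expected number of deletions is at most $(\eta/2+o(1))h\le\eta h$. Fix a choice of combs for which this bound holds. The graph $H$ is simple with girth greater than $g$. Each tip is used by at most one surviving link, so degrees are at most $k$.

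**Step 5: the circuit.** Start $T_a$ as the part of the spine of comb $a$ between its first and last anchors. Use the next five spine nodes as $s_a,u_a,y_a,u'_a,z_a$.

For a surviving link $e=ab$, take the union of its two walks and its two starting legs. These unions are connected, pairwise disjoint, and disjoint from the chosen spines. The union for $e$ contains a path between the two tops, and both tops are online. Let $y_e$ be the top in comb $a$. Attach the rest of the path to $T_b$ at the anchor of the other leg. The attached path ends in an offline node, so all online nodes of $T_b$ have degree 2. The result is a circuit for $H$.

**Step 6: flatness.** In case (a), let $S\subseteq[h]$, $s=|S|/h$ and $\mu_S=\sum_{a\in S}\mu_a$. Take $f=\mathbf1_S-s\mathbf1$, so that $\tilde f\perp\mathbf 1$. By (1) and Cauchy–Schwarz,

$$\|\mu_S-s\mu\|_1\le\rho^L\sqrt{n/(hk)}\le\eta.$$

Since $0\le\mu_S\le\mu$,

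$$\frac{Q(S)}h=\sum_v\frac{\mu_S(v)^2}{\mu(v)}\le s^2+\|\mu_S-s\mu\|_1\le s^2+\eta.\qquad∎$$

In this construction $h\ge L^7$. Increasing $C$ therefore makes $h$ as large as Lemma 3.5 requires.

### A.2 Proof of Lemma 3.4

**Upper bound.** We count online nodes that arrive and stay unmatched, in disjoint groups.

First let $a\in U\setminus S$, and suppose $y_a$ arrives. Either $z_a$ is unmatched, or $z_a$ holds $u'_a$ and $s_a$ holds $u_a$. In the second case $y_a$ is unmatched.

Next consider the group formed by the wires, the switches $s_a$ with $a\in S$, and the arriving nodes $y_e$. These are matched only into the trees. If $T_a$ has $W_a$ wires, then it has $W_a+1$ offline nodes. For $a\in S$, it receives at most $W_a+1$ nodes of the group. For $a\notin S$, it receives at most its $W_a$ wires and some nodes $y_e$ with $e$ not inside $S$. So the number of unmatched nodes in the group is at least the number of arriving $y_e$ with $e$ inside $S$.

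The sets $U$ and $S$ are independent of the arrivals in phase 3. Hence the expected number of unmatched arrivals is at least

$$\tfrac p2\,\mathbb E|U\setminus S|+p\,\mathbb E\,e_{H_F}(S).$$

Since $\mathbb E|U|=h/2$, the first inequality follows. The second follows by deleting one endpoint of each edge inside $S$.

**Lower bound.** Match all arriving signals, and choose a maximum independent set $J$ of $H_F[U]$. Match $s_a$ into $T_a$ if $a\in J$, and to $u_a$ otherwise. An arriving $y_a$ can then be matched unless $a\in U\setminus J$.

Assign each $e\in F$ to an endpoint outside $J$. Match an arriving $y_e$ into that endpoint's tree if the tree is still untouched. The number of failures is at most the number of pairs of arriving nodes $y_e,y_{e'}$ whose edges share an endpoint. Its expectation is at most $hk^2p^2/2$.

Each tree has now lost at most one offline node. Root the tree at that node, or at any offline node if none was lost, and match every wire to its child. This policy has the claimed value. ∎

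### A.3 Proof of Lemma 3.5

An independent set of $H^*$ is a set spanning no edge and no loop. Put $\psi(t)=t-t^2/2$, and note that $D\Phi^2/h=\Phi\ln D$. Take $D$ large enough that $\ln D\ge3e$. Then

$$\binom hu3^u\le(3e/\beta)^u\le D^u\qquad\text{for }u\ge\Phi.$$

**(i)** A set $J$ is independent with probability $e^{-DQ(J)/2}$. So the expected number of independent sets of size $t\Phi\ge\Phi$ is at most $\exp(\psi(t)\Phi\ln D)$. For $t\ge2.02$ we have $\psi(t)\le-0.02$.

**(ii)** Two sets $J,J'$ are both independent with probability

$$\exp\big(-\tfrac D2[Q(J)+Q(J')-Q(J\cap J')]\big).$$

Their union has size $(t+t'-x)\Phi$ if their sizes are $t\Phi,t'\Phi$ and their intersection has size $x\Phi$. By flatness, the expected number of such independent pairs is at most

$$\exp\big([\psi(t)+\psi(t')-\psi(x)]\,\Phi\ln D+\eta Dh/2\big).$$

For $t,t'\ge1.98$ and $x\in[0.1,1.9]$, the bracket is at most $0.0396-0.095<-0.05$. Also $\eta Dh=10^{-6}\Phi$. A union bound over at most $(h+1)^3$ triples of sizes proves (ii).

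**(iii)** First consider the uniform kernel, with all entries $1/h$. Apart from $D/2$ expected loops, pairs are joined independently with probability at most $D/h$. With high probability $|U|\ge\lfloor h/3\rfloor$. Apply Frieze's theorem to $\lfloor h/3\rfloor$ nodes of $U$, with $\lambda=D/3$. For large $D$ and then large $h$, this gives $\mathbb E\,\alpha(H^*[U])\ge1.995\Phi$.

Now fix $U$ and the number of edges. Replace the uniform edges one at a time by edges drawn from $M$. Given all the other edges, let $O$ be the set of nodes lying in every maximum independent subset of $U$. Adding an edge lowers the independence number by 1 if both endpoints lie in $O$, and leaves it unchanged otherwise. This event has probability $|O|^2/h^2$ for a uniform edge. For an edge from $M$, it has probability $Q(O)/h\le|O|^2/h^2+\eta$. Therefore, under $M$,

$$\mathbb E\,\alpha(H^*[U])\ge1.995\Phi-\eta Dh/2\ge1.994\Phi.$$

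The indicators of $U$ and the Poisson edge multiplicities are independent. Resampling one of them changes $\alpha(H^*[U])$ by at most 1, and resampling a multiplicity changes nothing if both values are zero. The Efron–Stein inequality therefore bounds the variance by $O(Dh)$. By Chebyshev's inequality, $\alpha(H^*[U])<1.99\Phi$ has probability $O(1/h)$ over $H^*$ and $U$ together. Markov's inequality over $H^*$ gives (iii). ∎

### A.4 Proof of Theorem 3.6

Apply Theorem 3.3(a) with a large absolute constant $C$. By Markov's inequality and Lemma 3.5, we may fix $H\subseteq H^*$ such that (i)–(iii) hold and $e(H^*)-e(H)\le2\eta h$. Take $F=E(H)$ and $p=\eta/k^2$. Let $\pi$ have regret at most $p\eta h/2$. We show that $\mathrm{Inf}(\pi)\ge\frac38\Phi^2$.

**The policy finds large independent sets.** The set $S$ is a function of $U$ and the seed. Obtain $J\subseteq S$ by deleting, according to a fixed rule, one endpoint of every edge of $H^*$ inside $S$. Then $J$ is independent in $H^*$ and $|S\setminus J|\le e_H(S)+2\eta h$. Consequently,

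$$|S|-2e_H(S)\le|J|-|S\setminus J|+4\eta h.$$

Define

$$X=\big(\alpha(H^*[U])-|J|\big)+|S\setminus J|,$$

a sum of two nonnegative terms. Lemma 3.4 and $\alpha(H[U])\ge\alpha(H^*[U])$ give $\mathbb EX\le6\eta h$. Hence $\Pr[X>0.01\Phi]\le600\eta/\beta\le\beta/8$.

For a given seed, call $U$ *good* if $|J|\ge1.98\Phi$ and $|S\setminus J|\le0.01\Phi$. Let $\theta$ be the fraction of sets $U$ that are not good. By (iii), $\mathbb E\theta\le\beta/4$, where the expectation is over the seed.

**Each cluster is used rarely.** Call two independent sets of size at least $1.98\Phi$ *equivalent* if they share more than $1.9\Phi$ nodes. This relation is transitive. Indeed, by (i), two sets equivalent to a third share at least $(3.8-2.02)\Phi$ nodes, so they are equivalent by (ii).

Fix the seed, and partition the good sets $U$ according to the equivalence class of $J(U)$. Let $J_0$ belong to one class. Every $U$ in the corresponding part satisfies

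$$|U\cap J_0|>1.9\Phi\ge0.94|J_0|.$$

By Hoeffding's inequality, this part has density at most $\exp(-2\cdot0.44^2\cdot1.98\,\Phi)\le2^{-\Phi}$ in the cube.

**Many single flips change the cluster.** Apply edge isoperimetry to each part. There are at least $(1-\theta)2^h\Phi$ pairs $(U,a)$ such that $U$ is good and $U'=U\triangle\{a\}$ lies outside the part of $U$. In at most $\theta2^hh$ of these pairs, $U'$ is not good. In every other pair, $J(U)$ and $J(U')$ share fewer than $0.1\Phi$ nodes, so

$$|S(U)\triangle S(U')|\ge2(1.98-0.1)\Phi-0.02\Phi\ge3\Phi.$$

Averaging over the seed gives

$$\sum_a\mathbb E\,|S(U)\triangle S(U\triangle\{a\})|\ge3\Phi\big(\Phi-(\Phi+h)\,\mathbb E\theta\big)\ge\tfrac32\Phi^2.$$

**From $S$ to matched nodes.** If $y_a$ does not arrive, then $a\in S$ exactly when $z_a$ ends up matched and $u_a$ does not. The node $y_a$ is absent with probability at least $1/2$, independently of the signals and the seed. Resampling a signal flips it with probability $1/2$. Thus $\mathrm{Inf}(\pi)\ge\frac38\Phi^2$.

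Finally, $h\ge n/L^3$ and $L\le(\Delta/\varphi)^{8C}$, while $p,\eta,\beta$ are absolute constants and $\Delta/\varphi\ge3$. For large enough $C_1$ we therefore have $1/c\ge L^{10}$, $cn\le p\eta h/2$ and $cn^2\le\frac38\Phi^2$. ∎

### A.5 Proof of Theorem 3.7

A policy on an instance induces a policy on any induced subinstance: treat the other arrivals as part of the seed, and keep only the matches inside the subinstance. This has two consequences. The value $\mathcal V$ is additive over components, and deleting a set $Z$ of nodes lowers it by at most $|Z|$.

**Upper bound.** Delete at most $\varepsilon N$ nodes to leave components of size at most $K$, and run $\mathrm{OPT}_{on}$ separately on each. The regret is at most $\varepsilon N$, and an arrival affects only its own component.

**Lower bound.** Put

$$\lambda=\log_2(2N/K),\qquad\Delta=\lceil8d/\varepsilon\rceil,\qquad\varphi=\frac{\varepsilon}{4\lambda},\qquad c=(\varphi/\Delta)^{C_1}.$$

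Choose $C_2$ so that $\delta\le c\varepsilon/8$. If $K<1/c$, there is nothing to prove, so assume $K\ge1/c$.

Delete the nodes of degree above $\Delta$. There are at most $\varepsilon N/4$ of them. Regard the remaining nodes as one part. While some part with at least $K$ nodes does not induce a $\varphi$-expander, split it along a cut that violates expansion.

Charge the edges of each cut to its smaller side, at most $\varphi$ per node. Each time a node is charged, its part had at least $K$ nodes and shrinks by half or more. So a node is charged at most $\lambda$ times, and at most $\varepsilon N/4$ edges are cut in total.

The final parts with at least $K$ nodes are $\varphi$-expanders. They contain more than $\varepsilon N/2$ nodes in total. Otherwise we could delete them, the high-degree nodes, and one endpoint of each cut edge, contradicting the minimality of $K$.

Apply Theorem 3.6 to each of these expanders. Keep those whose instances use the same side of $G$ as the online side, choosing that side so that their sizes $n_j$ sum to at least $\varepsilon N/4$. Let $I$ be the disjoint union of their instances.

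Let $\pi$ have regret at most $\delta N$ on $I$. The regrets of the induced policies $\pi_j$ are nonnegative and sum to the regret of $\pi$. So the expanders on which $\pi_j$ has regret above $cn_j$ have total size at most $\delta N/c\le\varepsilon N/8$. The others have total size at least $\varepsilon N/8$, and each has $\mathrm{Inf}(\pi_j)\ge cn_j^2\ge cKn_j$. Hence

$$\mathrm{Inf}(\pi)\ge\sum_j\mathrm{Inf}(\pi_j)\ge cK\varepsilon N/8\ge\delta KN.$$

Since $m\le N$, the sensitivity is at least $\delta K$. ∎

### A.6 Proof of Theorem 3.10

We may assume $d\ge1$ and $\varepsilon\le1/2$. In both directions, put $\Delta=\lceil8d/\varepsilon\rceil$.

**(1) implies (2) and (3).** We partition locally, following Hassidim et al. (2009). Let $K$ bound $K_{\varepsilon^2/\Delta}$ on $\mathcal G$. Delete from the instance its nodes of degree above $\Delta$, of which there are at most $\varepsilon N$.

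Call each connected set of at most $K$ remaining nodes a *candidate*. Maintain a set $Y$ of unprocessed nodes, initially all remaining nodes. A candidate $S$ is *cheap* if $S\cap Y$ has at most $\varepsilon|S\cap Y|$ neighbors in $Y\setminus S$.

In each round, the candidates draw independent random priorities. A candidate *wins* if it beats all other candidates within distance 2, which happens with probability at least some $\kappa=\kappa(\Delta,K)>0$. For each cheap winner $S$, make $S\cap Y$ a finished piece and delete its neighbors in $Y\setminus S$. Remove both sets from $Y$. Over all rounds, these deletions total at most $\varepsilon N$.

By hyperfiniteness, there is a set $Z$ of at most $\varepsilon^2N/\Delta$ nodes whose removal leaves components that are candidates. A component $S$ that is not cheap has more than $\varepsilon|S\cap Y|$ edges to $Z$. So these components contain at most $\varepsilon N$ nodes of $Y$. Counting $Z$ as well, all but $2\varepsilon N$ nodes of $Y$ lie in cheap candidates.

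Each round therefore decreases $|Y|$ by at least $\kappa(|Y|-2\varepsilon N)$ in expectation. After constantly many rounds, $\mathbb E|Y|\le3\varepsilon N$, and we delete $Y$.

In total we have deleted at most $5\varepsilon N$ nodes in expectation. The surviving components have at most $K$ nodes, and each node can determine its component from a view of constant radius. For the estimator, each surviving node reports the VTG of its component divided by the component's size. For the policy, run $\mathrm{OPT}_{on}$ on each component. Rescaling $\varepsilon$ gives (2) and (3).

**If (1) fails, then (2) and (3) fail.** Choose $\varepsilon$ such that $K_\varepsilon$ is unbounded on $\mathcal G$, and put $\varphi=\varepsilon/4$. Take $k$ and $L$ from Theorem 3.3 with parameters $2D$ and $\eta$, and put $p=\eta/k^2$. None of these depends on the radius.

Given a radius $r\ge1$, let $r'$ be as in Lemma 3.8. Put $g=2r'+3$ and $K=\Delta^{6gL}$, and choose $G\in\mathcal G$ with $K_\varepsilon(G)>K$.

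Delete the nodes of degree above $\Delta$. Then repeatedly detach a set $S$ of at most $K$ nodes with fewer than $\varphi|S|$ edges to the rest. This deletes at most $\varepsilon N/4$ nodes and cuts at most $\varepsilon N/4$ edges. Since $K_\varepsilon(G)>K$, more than $\varepsilon N/2$ nodes remain, and they induce a $(\varphi,K)$-expanding graph. Theorem 3.3(b) gives $H\subseteq H^*\sim\mathbb H(M,2D)$ with $h\ge\varepsilon N/(2L^3)$.

Let $F_0$ contain each edge of $H$ independently with probability $1/2$. Thinning $H^*$ in the same way gives $\mathbb H(M,D)$. By Lemma 3.5(i), for large $C$,

$$\mathbb E\,\alpha(H_{F_0})\le(2.02\beta+\eta+o(1))h\le h/8.$$

Fix an $H$ for which this holds, together with its circuit and the order from Lemma 3.8.

Let $F_1$ be the set of edges cut by a uniformly random bipartition of $V(H)$. Then $\alpha(H_{F_1}[U])\ge|U|/2$, which has mean $h/4$. Also $\mathbb E|F_0|=\mathbb E|F_1|$, so the term $B$ in Lemma 3.4 has the same mean for both. That lemma gives

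$$\mathbb E\,\mathcal V(I(F_1))-\mathbb E\,\mathcal V(I(F_0))\ge\tfrac p2\big(\tfrac h8-\eta h\big)\ge\frac{ph}{20}.\tag{4}$$

Consider the edges $e$ for which $y_e$ lies in a given radius-$r'$ ball of the circuit. They lie in a radius-$(r'+1)$ ball of $H$, so they form a forest. On a forest, a uniformly random bipartition cuts the edges independently with probability $1/2$. Thus every $r'$-view has the same distribution in $I(F_0)$ and $I(F_1)$.

A radius-$r$ estimator therefore has the same mean on the two distributions. By (4), its expected error is at least $ph/40$ on some instance. By Lemma 3.8, a radius-$r$ policy also has the same mean value on the two distributions. This value is at most $\mathbb E\,\mathcal V(I(F_0))$, so the policy has regret at least $ph/20$ on some instance. Both bounds are at least $p\varepsilon N/(80L^3)$, whatever the value of $r$. ∎

### A.7 Proof of Proposition 4.2

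The upper bounds are unchanged. So are the lower bounds when the anchors in Section A.1 lie on the prescribed offline side. Suppose the anchors are online. We modify Step 5 and verify Lemmas 3.4 and 3.8 for the new instance.

**Construction.** Name the six spine nodes after the last anchor $o_a,s_a,u_a,y_a,u'_a,z_a$. The tops of the legs are now offline. So the path between the two tops of a surviving link $e$ contains an online node, which we call $y_e$.

Let $T_a$ consist of $o_a$, the spine between the first and last anchors, all $k$ tops, and the link paths from these tops up to but excluding the nodes $y_e$. Root $T_a$ at $o_a$.

Every online node of $T_a$ arrives with two usable edges, one to its parent and one to a child. The $i$th anchor from the root picks its leg with probability $1/(k-i+1)$, and otherwise picks the next spine node. Thus the usable path from $o_a$ enters each leg with probability $1/k$.

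Set $p=1/k^2$. The signals, switches and nodes $y_a$ come first, with the same probabilities as before. Next come the tree nodes in order of depth. Last come the nodes $y_e$, which arrive surely if $e\in F$ and never otherwise.

**Upper bound.** The loss from $a\in U\setminus S$ is as before. Let $e=ab\in F$ lie inside $S$. With probability $p$, the usable paths from $o_a$ and $o_b$ both lead to $y_e$. The resulting path from $s_a$ to $s_b$ has one more online node than offline nodes, and its online nodes are matched only along it. So one of them is unmatched. These paths are disjoint for different edges, which gives the upper bound of Lemma 3.4.

**Lower bound.** Treat the signals, switches and nodes $y_a$ as in Section A.2. Each tree node takes its parent if it is free, and otherwise takes its usable child. If $a\notin J$, every online node of $T_a$ takes its parent. Every arriving $y_e$ therefore has a free neighbor. This gives the lower bound of Lemma 3.4 without the term $hk^2p$, which was the only reason for choosing $p$ small.

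The number of phases is bounded in terms of $L$. Hence Lemma 3.8 holds with $r'$ multiplied by a factor depending only on $L$. The proofs in Sections A.4–A.6 now apply with this $p$ and this $r'$. ∎
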